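\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\calH}{\mathcal H}
\newcommand{\calP}{\mathcal P}
\newcommand{\calS}{\mathcal S}
\newcommand{\calT}{\mathcal T}
\newcommand{\rmd}{\mathrm d}
\newcommand{\Ee}{\mathrm e}
\newcommand{\Id}{\operatorname{Id}}

\begin{document}

\title{Convergence of Sliced Optimal Transport Control\\ via a Quadratic Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sliced optimal transport control moves a probability law toward a target by correcting one randomly chosen projection at a time. Ito and Dong proved that, under a stability hypothesis, this controller tracks its averaged flow: the largest squared Wasserstein error over the sampling instants has expectation $O(h)$, where $h$ is the sampling period. We give a short, self-contained proof of their theorem, with the same hypotheses and conclusions. Along with the current error $e$, we keep the error vector $z$ of largest norm seen so far. The quantity $\|e\|^2+\|e-z\|^2$ controls the running maximum and cannot increase when $z$ is updated. Expanding these two squares over one sampling interval proves the theorem. No martingale inequality, Gronwall lemma, or a priori moment estimate is needed.
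\end{abstract}

\noindent\textbf{Keywords:} Sliced optimal transport, distribution steering, randomized control, Lyapunov function, mean-square convergence

\section{Introduction}\label{sec:introduction}

In distribution steering, a feedback law must carry the distribution of the state to a given target. Optimal transport suggests where each particle should go, but transport maps in $\bbR^n$ are costly to compute. On the line they are given by quantiles \cite{Vil03}. Sliced methods exploit this by working only with one-dimensional projections of the current and target laws.

Ito and Dong \cite{ID26} built a finite-horizon controller on this principle. It draws a direction at each sampling instant and moves the state along it, toward the position prescribed by the projected transport map. Their main convergence result \cite[Theorem~3]{ID26} states that the resulting laws follow the flow of the direction-averaged feedback, with expected maximal squared error $O(h)$. Their proof, the only one we know, rests on an abstract stochastic Euler estimate and five lemmas. The error is summed over time and split into drift, martingale, and residual parts, which are treated with Doob's inequality and a discrete Gronwall lemma. The martingale part requires a uniform variance bound, so the second moments of both evolutions are first confined by two further Gronwall-type arguments.

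We replace this scheme by a single one-step inequality. Lemma~\ref{lem:step} shows that the iteration is well defined, and Lemma~\ref{lem:increment} bounds the change of the error $e_k$ over one step. To prove the convergence result, stated here as Theorem~\ref{thm:main}, we let $z_k$ be the longest of $e_0,\dots,e_k$ and consider
\[
V_k=R^2h+2\|e_k\|^2+2\|e_k-z_k\|^2
\]
for a suitable constant $R$. This function dominates $\max_{j\le k}\|e_j\|^2$, and its mean grows by a factor of at most $1+O(h)$ per step. The maximum therefore needs no separate treatment. The moment estimates also drop out, because the noise is now allowed to grow with the error.

Matching random projections goes back to Piti\'e, Kokaram, and Dahyot \cite{PKD07}, and the averaged flow was studied in \cite{Bon13,CS25}. Convergence of the randomized iteration to the target, with decreasing steps, is the subject of \cite{LMW23,TBN26}. For a different family of projection-based flows, Hess-Childs, Slep\v{c}ev, and Xu \cite{HSX26} analyze a single-direction particle scheme by comparing it with the forward Euler method.

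Proving a maximal inequality through a function of the current value and the running maximum is Burkholder's method \cite{Bur91}; see also the pathwise form of Doob's inequality in \cite{ABPST13}. Our $V_k$ is a vector variant of the function used there, applied directly to the error rather than to a martingale (Remark~\ref{rem:burkholder}). Estimating the size of a local error and its conditional mean separately is standard in stochastic numerics \cite{Mil88}. From \cite{ID26} we retain the coupling through a common initial state, the elementary bounds \eqref{eq:growth} and \eqref{eq:lipschitz}, and the final passage from states to laws. All of these are proved below.

Section~\ref{sec:prelim} fixes notation and defines the controller. Section~\ref{sec:convergence} states the hypotheses and the theorem and gives the proof. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

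\subsection{Optimal transport and slicing}

We write $|\cdot|$ for the Euclidean norm and $m_2(\mu):=(\int|x|^2\,\mu(\rmd x))^{1/2}$. The probability measures on $\bbR^n$ with $m_2(\mu)<\infty$ form the set $\calP_2(\bbR^n)$, and the absolutely continuous ones among them form $\calP_{2,\mathrm{ac}}(\bbR^n)$. The squared Wasserstein distance $W_2^2(\mu,\nu)$ is the infimum of $\bbE|X-Y|^2$ over all pairs $X\sim\mu$, $Y\sim\nu$.

Let $\sigma$ be the uniform probability measure on the unit sphere $\calS^{n-1}$, and let $\mu_\theta$ be the image of $\mu$ under $x\mapsto\theta^\top x$. The sliced distance is given by
\[
SW_2^2(\mu,\nu):=\int_{\calS^{n-1}}W_2^2(\mu_\theta,\nu_\theta)\,\sigma(\rmd\theta).
\]
Projecting a coupling and using $\int|\theta^\top x|^2\,\sigma(\rmd\theta)=|x|^2/n$ shows that
\begin{equation}\label{eq:SW-W}
SW_2^2(\mu,\nu)\le\frac1n\,W_2^2(\mu,\nu).
\end{equation}

Let $\mu,\nu\in\calP_2(\bbR)$ have distribution functions $F_\mu,F_\nu$, with $\mu$ atomless. The optimal map from $\mu$ to $\nu$ is $F_\nu^{-1}\circ F_\mu$, where $F_\nu^{-1}$ is the quantile function \cite{Vil03}. We use only two of its properties. It pushes $\mu$ to $\nu$, and it is finite and nondecreasing on the interval $\{0<F_\mu<1\}$, which has full $\mu$-measure. Outside this interval we set it to zero.

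\subsection{The iterative sliced controller}

Fix an initial law $\rho_0\in\calP_{2,\mathrm{ac}}(\bbR^n)$, a target $\rho_1\in\calP_2(\bbR^n)$, a time $\bar t\in(0,1)$, and a nonnegative gain $\lambda\in C^1([0,\bar t])$. Put $\Lambda:=\max\lambda$ and $\Lambda':=\max|\dot\lambda|$.

Once the directions are fixed, every state below is a function of the initial state. We therefore regard states as elements of $\calH:=L^2(\rho_0;\bbR^n)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The law of $X\in\calH$ is $X_\#\rho_0$. If this law $\rho$ is absolutely continuous, let $\calT_\rho^\theta$ be the optimal map from $\rho_\theta$ to $\rho_{1,\theta}$, and define
\[
G_\theta(X):=\bigl(\theta^\top X-\calT_\rho^\theta(\theta^\top X)\bigr)\theta,
\qquad
\bar G(X):=\int_{\calS^{n-1}}G_\theta(X)\,\sigma(\rmd\theta).
\]
These are $g_\theta[\rho](X)$ and $\bar g[\rho](X)$ in the notation of \cite{ID26}.

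Let $\theta_0,\theta_1,\dots$ be independent directions with law $\sigma$. Given $h>0$, put $t_k:=kh$ and $K_h:=\lfloor\bar t/h\rfloor$. Applied to the single integrator, the controller produces the states
\begin{equation}\label{eq:scheme}
x_0^h=\Id,\qquad
x_{k+1}^h=x_k^h-h\lambda(t_k)\,G_{\theta_k}(x_k^h),\qquad 0\le k<K_h.
\end{equation}
The random measure $\rho_k^h:=(x_k^h)_\#\rho_0$ is the law of the state given $\theta_0,\dots,\theta_{k-1}$. From now on, $\bbE$ denotes expectation over the directions, and $\bbE_k$ denotes integration over $\theta_k$ with the earlier directions held fixed.

The problem is to compare $\rho_k^h$ with the continuous-time flow driven by $\bar G$.

\section{Convergence to the Averaged Sliced Flow}\label{sec:convergence}

The hypotheses are Assumptions~1 and~2 of \cite{ID26}, written in the present notation.

\begin{assumption}[\bf Averaged flow]\label{ass:flow}
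There are Borel maps $y(t):\bbR^n\to\bbR^n$, $t\in[0,\bar t]$, with $y(0)=\Id$, whose laws $\rho_t:=y(t)_\#\rho_0$ form a $W_2$-continuous curve in $\calP_{2,\mathrm{ac}}(\bbR^n)$. Each path $t\mapsto y(t)(x)$ is absolutely continuous, and
\[
\dot y(t)=-\lambda(t)\,\bar G(y(t))
\]
holds for almost every $t$ and $\rho_0$-almost every $x$.
\end{assumption}

\begin{assumption}[\bf Stability]\label{ass:stability}
There are $h_{\bar t}\in(0,1]$ with $h_{\bar t}\Lambda<1$, and $L\in[0,\infty)$, such that
\begin{align}
\|\bar G(x_k^h)-\bar G(y(t_k))\|&\le L\,\|x_k^h-y(t_k)\|\quad\text{almost surely},\label{eq:stab1}\\
\|\bar G(y(t))-\bar G(y(s))\|&\le L\,\|y(t)-y(s)\|\label{eq:stab2}
\end{align}
for all $h\in(0,h_{\bar t}]$, $0\le k\le K_h$, and $s,t\in[0,\bar t]$.
\end{assumption}

The function $t\mapsto m_2(\rho_t)=W_2(\rho_t,\delta_0)$ is continuous by Assumption~\ref{ass:flow}. Hence the following constants, which do not involve $h$, are finite:
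\[
M:=m_2(\rho_1)+\max_{0\le t\le\bar t}m_2(\rho_t),\qquad
R:=M(2+\Lambda'+\Lambda^2L),\qquad
a:=4+4\Lambda L+8\Lambda^2.
\]

\begin{theorem}[\bf Vanishing-step convergence, Ito--Dong]\label{thm:main}
Let Assumptions~\ref{ass:flow} and~\ref{ass:stability} hold, and put $C_{\bar t}:=R^2\Ee^{a\bar t}$. For all $h\in(0,h_{\bar t}]$,
\begin{align}
\bbE\Bigl[\max_{0\le k\le K_h}W_2^2(\rho_k^h,\rho_{t_k})\Bigr]&\le C_{\bar t}\,h,\label{eq:main-W}\\
\bbE\Bigl[\max_{0\le k\le K_h}SW_2^2(\rho_k^h,\rho_{t_k})\Bigr]&\le\frac{C_{\bar t}}{n}\,h.\label{eq:main-SW}
\end{align}
Moreover, $\bbE\bigl[W_2^2(\rho^h_{\lfloor t/h\rfloor},\rho_t)\bigr]\to0$ as $h\searrow0$, for each $t\in[0,\bar t]$.
\end{theorem}

We first bound the effect of one step and then introduce the Lyapunov function. All integrands that occur are jointly Borel in the initial state, the time, and the directions. Indeed, $y(t)(x)$ is continuous in $t$ and Borel in $x$, projected distribution functions inherit joint measurability by Fubini's theorem, and so do quantile functions, since $F^{-1}(u)\le s$ is equivalent to $u\le F(s)$.

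\subsection{Estimates for a single step}

\begin{lemma}[\bf Sliced update]\label{lem:step}
Let $X\in\calH$ have an absolutely continuous law, and let $\theta\in\calS^{n-1}$. Then
\begin{equation}\label{eq:growth}
\|G_\theta(X)\|\le\|X\|+m_2(\rho_1),\qquad
\|\bar G(X)\|\le\|X\|+m_2(\rho_1).
\end{equation}
For $\gamma\in[0,1)$, the law of $X-\gamma G_\theta(X)$ is again absolutely continuous.
\end{lemma}

\begin{proof}
Let $\rho$ be the law of $X$, and write $\calT=\calT_\rho^\theta$. The variable $\calT(\theta^\top X)$ has law $\rho_{1,\theta}$, so its $L^2$ norm is at most $m_2(\rho_1)$. This gives the first bound, and averaging over $\theta$ gives the second.

For the last claim we argue as for displacement interpolants \cite{McC97}. We have $X-\gamma G_\theta(X)=S(X)$, where $S(x):=x-\gamma\theta\theta^\top x+\gamma\calT(\theta^\top x)\theta$. Restrict $S$ to the slab $\{0<F_{\rho_\theta}(\theta^\top x)<1\}$, which has full $\rho$-measure. There, monotonicity of $\calT$ gives
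\[
(S(x)-S(x'))^\top(x-x')\ge(1-\gamma)|x-x'|^2 .
\]
Thus $S$ has a Lipschitz inverse on its image. The preimage of a Lebesgue-null set is therefore Lebesgue-null, and hence $\rho$-null.
\end{proof}

Fix $h\in(0,h_{\bar t}]$. Since $h\lambda(t_k)<1$, Lemma~\ref{lem:step} shows by induction that \eqref{eq:scheme} is well defined in $\calH$. Denote the error and its increment by
\[
e_k:=x_k^h-y(t_k),\qquad d_k:=e_{k+1}-e_k .
\]

\begin{lemma}[\bf Error increment]\label{lem:increment}
For $0\le k<K_h$, almost surely,
\[
\|d_k\|\le h\Lambda\bigl(\|e_k\|+R\bigr),\qquad
\|\bbE_kd_k\|\le h\bigl(\Lambda L\|e_k\|+Rh\bigr).
\]
\end{lemma}

\begin{proof}
Let $v(t):=-\lambda(t)\bar G(y(t))$ be the velocity of the averaged flow. By \eqref{eq:growth}, we have $\|\bar G(y(t))\|\le M$ and $\|v(t)\|\le\Lambda M$. Integrating in time, and then using \eqref{eq:stab2}, we get
\begin{equation}\label{eq:lipschitz}
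\|y(t)-y(s)\|\le\Lambda M|t-s|,\qquad
\|v(t)-v(s)\|\le(\Lambda'+\Lambda^2L)M|t-s|.
\end{equation}
Now
\[
d_k=-h\lambda(t_k)G_{\theta_k}(x_k^h)-\int_{t_k}^{t_{k+1}}v(s)\,\rmd s .
\]
Since $\|G_{\theta_k}(x_k^h)\|\le\|e_k\|+M$ by \eqref{eq:growth}, we have $\|d_k\|\le h\Lambda(\|e_k\|+2M)$, which gives the first bound. Integrating over $\theta_k$ yields
\[
\bbE_kd_k=-h\lambda(t_k)\bigl(\bar G(x_k^h)-\bar G(y(t_k))\bigr)
-\int_{t_k}^{t_{k+1}}\bigl(v(s)-v(t_k)\bigr)\,\rmd s,
\]
and the second bound follows from \eqref{eq:stab1} and \eqref{eq:lipschitz}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Start from $z_0:=e_0=0$. Set $z_{k+1}:=e_{k+1}$ if $\|e_{k+1}\|>\|z_k\|$, and $z_{k+1}:=z_k$ otherwise. Then $\|z_k\|=\max_{j\le k}\|e_j\|$, and both $e_k$ and $z_k$ are determined by $\theta_0,\dots,\theta_{k-1}$. Define
\begin{equation}\label{eq:V}
\begin{aligned}
V_k&:=R^2h+2\|e_k\|^2+2\|e_k-z_k\|^2\\
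&\phantom{:}=R^2h+\|z_k\|^2+\|2e_k-z_k\|^2,
\end{aligned}
\end{equation}
where the second line is the parallelogram law.

The vector $e_{k+1}-z_{k+1}$ is either zero or equal to $e_k-z_k+d_k$. In both cases,
\begin{equation}\label{eq:expand}
\begin{aligned}
V_{k+1}&\le R^2h+2\|e_k+d_k\|^2+2\|e_k-z_k+d_k\|^2\\
&=V_k+4\langle2e_k-z_k,\,d_k\rangle+4\|d_k\|^2 .
\end{aligned}
\end{equation}
By \eqref{eq:V} and $h\le1$, each of $\|2e_k-z_k\|$, $\|e_k\|$, and $Rh$ is at most $\sqrt{V_k}$. Lemma~\ref{lem:increment} therefore gives
\[
\langle2e_k-z_k,\,\bbE_kd_k\rangle\le(1+\Lambda L)\,hV_k,
\qquad
\|d_k\|^2\le2\Lambda^2h\bigl(h\|e_k\|^2+R^2h\bigr)\le2\Lambda^2hV_k .
\]
Applying $\bbE_k$ to \eqref{eq:expand}, we obtain the one-step inequality
\begin{equation}\label{eq:one-step}
\bbE_kV_{k+1}\le(1+ah)V_k,\qquad 0\le k<K_h .
\end{equation}
Since $V_0=R^2h$ and $K_hh\le\bar t$, it follows that
\begin{equation}\label{eq:max}
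\bbE\Bigl[\max_{0\le k\le K_h}\|e_k\|^2\Bigr]
=\bbE\|z_{K_h}\|^2\le\bbE V_{K_h}\le(1+ah)^{K_h}R^2h\le C_{\bar t}\,h .
\end{equation}

The pair $(x_k^h,y(t))$ is a coupling of $\rho_k^h$ and $\rho_t$, so $W_2(\rho_k^h,\rho_t)\le\|x_k^h-y(t)\|$. With $t=t_k$, this turns \eqref{eq:max} into \eqref{eq:main-W}, and \eqref{eq:SW-W} then gives \eqref{eq:main-SW}. With $k=\lfloor t/h\rfloor$, we have $\|x_k^h-y(t)\|\le\|e_k\|+\Lambda Mh$ by \eqref{eq:lipschitz}. Hence
\[
\bbE\bigl[W_2^2(\rho^h_{\lfloor t/h\rfloor},\rho_t)\bigr]\le2C_{\bar t}\,h+2\Lambda^2M^2h^2,
\]
which tends to zero with $h$. \qed

\begin{remark}[\bf Relation to Burkholder's function]\label{rem:burkholder}
Doob's $L^2$ inequality can be proved with the function $2r^2-4rs$, where $s$ is the norm of the current value and $r$ is its running maximum; see \cite{Bur91} and \cite[Section~4.1]{BN14}. Adding $4s^2$ gives $r^2+(2s-r)^2$. In \eqref{eq:V}, the numbers $s$ and $r$ are replaced by the vectors $e_k$ and $z_k$. The function then becomes a quadratic polynomial in $e_k$, so the single expansion \eqref{eq:expand} handles the drift, the noise, and the discretization error together.
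\end{remark}

\begin{remark}[\bf Dependence on the data]
The proof uses only that $M$ is finite. If a bound in terms of the endpoint laws is wanted, note that $f(t):=\|y(t)\|+m_2(\rho_1)$ satisfies $f(t)\le f(0)+\Lambda\int_0^tf(s)\,\rmd s$ by \eqref{eq:growth}, whence $M\le(m_2(\rho_0)+m_2(\rho_1))\Ee^{\Lambda\bar t}$. Thus $C_{\bar t}$ is controlled by the same quantities as the constant in \cite{ID26}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have reproved the vanishing-step theorem of Ito and Dong under its original hypotheses, with the maximum inside the expectation and with an explicit constant. Keeping the longest past error as an additional state variable reduces the theorem to the one-step inequality \eqref{eq:one-step}. Optimal transport enters only through the monotonicity of the projected maps and the fact that they push forward to the projected target. As in \cite{ID26}, the existence and stability of the averaged flow are assumed, and it would be useful to derive them from conditions on $\rho_0$ and $\rho_1$.

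\begin{thebibliography}{ABPST13}

\bibitem[ABPST13]{ABPST13}
B.~Acciaio, M.~Beiglb\"ock, F.~Penkner, W.~Schachermayer, and J.~Temme.
A trajectorial interpretation of Doob's martingale inequalities.
\emph{The Annals of Applied Probability}, 23(4):1494--1505, 2013.

\bibitem[BN14]{BN14}
M.~Beiglb\"ock and M.~Nutz.
Martingale inequalities and deterministic counterparts.
\emph{Electronic Journal of Probability}, 19, 2014. arXiv:1401.4698.

\bibitem[Bon13]{Bon13}
N.~Bonnotte.
\emph{Unidimensional and Evolution Methods for Optimal Transportation}.
PhD thesis, Universit\'e Paris-Sud and Scuola Normale Superiore, 2013.

\bibitem[Bur91]{Bur91}
D.~L. Burkholder.
Explorations in martingale theory and its applications.
In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX--1989}, Lecture Notes in Mathematics 1464, pages 1--66. Springer, 1991.

\bibitem[CS25]{CS25}
G.~Cozzi and F.~Santambrogio.
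Long-time asymptotics of the sliced-Wasserstein flow.
\emph{SIAM Journal on Imaging Sciences}, 18(1):1--19, 2025.

\bibitem[HSX26]{HSX26}
E.~Hess-Childs, D.~Slep\v{c}ev, and L.~Xu.
Radon--Wasserstein gradient flows for interacting-particle sampling in high dimensions.
arXiv:2602.05227, 2026.

\bibitem[ID26]{ID26}
K.~Ito and A.~Dong.
Distribution steering via sliced optimal transport control.
arXiv:2608.12828, 2026.

\bibitem[LMW23]{LMW23}
S.~Li, C.~Moosm\"uller, and Y.~Wang.
Measure transfer via stochastic slicing and matching.
arXiv:2307.05705, 2023.

\bibitem[McC97]{McC97}
R.~J. McCann.
A convexity principle for interacting gases.
\emph{Advances in Mathematics}, 128(1):153--179, 1997.

\bibitem[Mil88]{Mil88}
G.~N. Milstein.
A theorem on the order of convergence of mean-square approximations of solutions of systems of stochastic differential equations.
\emph{Theory of Probability and Its Applications}, 32(4):738--741, 1988.

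\bibitem[PKD07]{PKD07}
F.~Piti\'e, A.~C. Kokaram, and R.~Dahyot.
Automated colour grading using colour distribution transfer.
\emph{Computer Vision and Image Understanding}, 107(1--2):123--137, 2007.

\bibitem[TBN26]{TBN26}
G.~Thurin, C.~Boyer, and K.~Nadjahi.
Convergence rates for distribution matching with sliced optimal transport.
In \emph{Proceedings of the 39th Annual Conference on Learning Theory}, pages 6156--6196. PMLR, 2026.

\bibitem[Vil03]{Vil03}
C.~Villani.
\emph{Topics in Optimal Transportation}.
American Mathematical Society, 2003.

\end{thebibliography}

\end{document}
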